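# Beyond Tree Bounds: A Matching Formula for Sums of Bernoulli Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the largest probability that at least $k$ of $n$ Bernoulli variables equal one, given their means and a one-sided bound on the joint success probability along each edge of a graph. We assume that the degrees are bounded, that every cycle carries an even number of upper bounds, and that the data stay a fixed distance from their degenerate values. We prove that the tight bound is *exactly* an explicit minimum over matchings, provided $n-k$ exceeds a constant and the graph contains no expander whose size is of order $n-k$. The formula extends Rüger's univariate formula and is the value of a linear program with $n+1$ variables. For $k\ge n/2$, the condition on expanders is necessary up to constants. Under the stated assumptions, the theorem covers planar graphs, lattices, and all graphs of treewidth at most a small multiple of $n-k$. On trees it also covers exactly specified bivariate probabilities.

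**Keywords:** probability bounds, matchings, expanders, dependent rounding

## 1. Introduction

How likely is it that at least $k$ of $n$ dependent events occur? The question arises for defaults in a loan portfolio, failures in a redundant system, and false rejections among many tests. One usually knows the probability of each event and something about selected pairs, and wants the best bound that follows.

Let $\tilde{\mathbf c}$ be a Bernoulli vector indexed by the $n$ vertices of a graph $G=(V,E)$, and let $S=\sum_i\tilde c_i$. The edges are partitioned into $E^{\ge}$ and $E^{\le}$. Let $\Theta$ be the set of distributions with
$$
\mathbb P(\tilde c_i=1)=p_i\quad(i\in V),\qquad
\mathbb P(\tilde c_i=\tilde c_j=1)\ \begin{cases}\ge p_{ij}&(ij\in E^{\ge}),\\ \le p_{ij}&(ij\in E^{\le}).\end{cases}
$$
For integers $1\le k\le n$, define
$$U(k)=\max_{\theta\in\Theta}\mathbb P_\theta(S\ge k),\qquad L(k)=\min_{\theta\in\Theta}\mathbb P_\theta(S\ge k).$$

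Padmanabhan and Natarajan (2019) compute these bounds when $G$ is a tree and the edge constraints are equalities. They turn a dynamic program into a linear program with $O(n^2)$ variables and $O(n^3)$ constraints. Their work raises two questions. Is there a formula for the bound, as there is without edge information? And can tight bounds be found on graphs far from trees, where dynamic programming is unavailable? We answer both for nondegenerate data on balanced graphs of bounded degree.

### 1.1 Balanced Graphs

The information is **balanced** if every cycle contains an even number of edges of $E^{\le}$. Equivalently, there is a partition $V=V_+\cup V_-$ such that $E^{\le}$ is the set of edges between the sides (Harary 1953). Examples are lower bounds on any graph, upper bounds on a bipartite graph, and any choice of directions on a tree.

Encode an outcome by the set $A=\{i\in V_+:c_i=1\}\cup\{i\in V_-:c_i=0\}$. Its marginals $\pi_i=\mathbb P(i\in A)$ equal $p_i$ on $V_+$ and $1-p_i$ on $V_-$. Replace each edge by two opposite arcs, and say that $A$ **cuts** the arc $ij$ if $i\in A$ and $j\notin A$. The edge constraints become
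$$\mathbb P(A\text{ cuts }ij)\le a_{ij},\tag{1}$$
with the following values of $a_{ij}$.

| | $j\in V_+$ | $j\in V_-$ |
|---|---|---|
| $i\in V_+$ | $p_i-p_{ij}$ | $p_{ij}$ |
| $i\in V_-$ | $1-p_i-p_j+p_{ij}$ | $p_j-p_{ij}$ |

Since $a_{ij}-a_{ji}=\pi_i-\pi_j$, the constraints (1) on opposite arcs are equivalent, given the marginals. The data have **slack** $\delta>0$ if $\delta\le p_i\le1-\delta$ for every vertex and $a_{ij}\ge\delta$ for every arc. Then $\Theta$ is nonempty: take $A=\{i:\pi_i\ge\tau\}$ with $\tau$ uniform on $(0,1]$.

Let $r(i,j)$ be the shortest path distance from $i$ to $j$ with arc lengths $a$. For $i\in V_+$ and $j\in V_-$, (1) gives $\mathbb P(\tilde c_i=\tilde c_j=1)\le r(i,j)$. Partition $V$ into a set $T$, a set $Q$, and a matching $M$ of pairs in $V_+\times V_-$, which need not be edges. With $t=|T|+|M|$,
$$(S-t)^+\le\sum_{(i,j)\in M}\tilde c_i\tilde c_j+\sum_{i\in Q}\tilde c_i.\tag{2}$$
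Markov's inequality now gives $U(k)\le R(k)$, where
$$R(k)=\min\left\{1,\ \min_{|T|+|M|<k}\frac{\sum_{(i,j)\in M}r(i,j)+\sum_{i\in Q}p_i}{k-|T|-|M|}\right\}.\tag{3}$$

The *expansion* of a graph on a set $W$, with $|W|\ge2$, is the minimum of $e(X,W\setminus X)/|X|$ over $0<|X|\le|W|/2$, where $e$ counts edges. Call $G$ **$(C,N)$-thin** if every induced subgraph on $w\ge2$ vertices, with $N/C\le w\le CN$, has expansion less than $1/C$.

Our main result, Theorem 2, states that $U(k)=R(k)$ whenever $n-k\ge C$ and $G$ is $(C,n-k)$-thin. Here $C$ depends only on the slack and the maximum degree. Theorem 3 is a converse for $k\ge n/2$. The constant is exponential in $1/\delta$, so the result concerns large systems. We make no tightness claim for equality constraints on graphs with cycles.

### 1.2 Related Results

Without edges, $M$ is empty and (3) is the formula of Rüger (1978) and Morgenstern (1980). Boros et al. (2014) introduced lower bounds on bivariate probabilities and solved the case $k=1$. With exact values on general graphs, even that case is NP-hard (Kaski et al. 2026). Rüschendorf (1991) and Embrechts and Puccetti (2010) give bounds for overlapping marginals that are not tight in general.

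Convex objectives are better understood. Doan et al. (2015) and Dhara et al. (2017) compute worst-case expected shortfall on tree structures. Natarajan et al. (2023) use submodularity to bound expectations under one-sided bivariate information. With univariate information alone, complete mixability (Wang and Wang 2011) links such bounds to tail probabilities, and Embrechts et al. (2015) prove a general asymptotic equivalence between worst-case value-at-risk and expected shortfall. By (2), Theorem 2 gives an exact identity of this kind in the presence of edge information:
$$U(k)=\min\Big\{1,\ \min_{t<k}\ \max_{\theta\in\Theta}\frac{\mathbb E_\theta(S-t)^+}{k-t}\Big\}.$$

**Table 1.** Tight upper bounds with known $p_i$.

| Bivariate information | Range of $k$ | Solution |
|---|---|---|
| None | All | Rüger's formula |
| Lower bounds, any graph | $k=1$ | Polynomial time (Boros et al.) |
| Exact, tree | All | Linear program with $O(n^2)$ variables (Padmanabhan and Natarajan) |
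| Balanced, fixed slack and degree bound | $n-k\ge C$, with $G$ $(C,n-k)$-thin | Formula (3) (Theorem 2) |
| Exact, tree, fixed slack and degree bound | $n-k$ above a constant | Linear program with $n+1$ variables (Corollary 2) |

### 1.3 Overview of Approach

To attain (3), we must make $S$ constant on the tail event without violating an edge constraint. Dependent rounding preserves marginals and a sum (Gandhi et al. 2006), but we must also control every arc. By duality, as in Carr and Vempala (2002), it suffices to find one good set for each cost function
$$f(A)=\sum_{i\in A}\alpha_i+\sum_{ij\text{ cut by }A}w_{ij},\qquad \alpha_i\in\mathbb R,\quad w_{ij}\ge0,\tag{4}$$
subject to a prescribed value of $S$.

This is the cardinality constrained problem that Padmanabhan and Natarajan solve on trees. In general it contains minimum bisection, and we do not solve it. We show instead that the slack pays for its entire Lagrangian duality gap. We splice two Lagrangian minimizers so that the sum is nearly right. We then find many disjoint ways to correct it exactly, one of which must be cheap.

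The standard tools used are threshold rounding (Lovász 1983), nonnegative representations of quadratic functions (Hammer et al. 1984), and recursive separation (Lipton and Tarjan 1980). Section 2 proves the rounding theorem and Section 3 the probability bounds. Section 4 gives generalizations and Section 5 examples.

## 2. Rounding with a Cardinality Constraint

Fix $0<\delta\le1/2$, a graph $G$ of maximum degree at most $D\ge2$, and any partition $V=V_+\cup V_-$. For $z\in[0,1]^V$, write
$$S(z)=\sum_{i\in V_+}z_i+\sum_{i\in V_-}(1-z_i).$$
We identify sets with their indicators, so $n-S(A)=|A\triangle V_+|$. Define
$$K=\lceil20/\delta\rceil,\qquad \eta=\frac{\delta}{64(K+1)},\qquad B=\sum_{s=0}^{\lfloor10/\delta\rfloor}D^s,$$
$$\Lambda=(2K+1)B,\qquad C_0=\frac{2B\Lambda}{\eta}\Big(1+\log_2\frac\Lambda\eta\Big).$$
A ball of radius $10/\delta$ has at most $B$ vertices, and $C_0=D^{O(1/\delta)}$.

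Fix $x\in[0,1]^V$, and put $m=S(x)$, $N=n-m$ and $b=\eta N$. Throughout this section we assume:

- **(A1)** $x_i\ge\delta$ on $V_+$ and $x_i\le1-\delta$ on $V_-$.
- **(A2)** $N\ge C_0$ and $G$ is $(C_0,N)$-thin.

In particular, $b\ge1$.

### 2.1 A Normal Form for the Cost

Call an arc $ij$ **steep** if $x_i-x_j\ge\delta/2$, and **permitted** if $ji$ is not steep. A set $A$ is **closed** if $j\in A$ implies $i\in A$ for every steep arc $ij$. Closed sets cut only permitted arcs. Unions and intersections of closed sets are closed.

Fix a function $f$ as in (4), and set
$$f^*=\sum_i\alpha_ix_i+\sum_{ij}w_{ij}\max\{\delta,x_i-x_j\}.$$

**Lemma 1.** *There are reals $\gamma,\lambda$, nonnegative vertex costs $g_i(0),g_i(1)$, and nonnegative costs $h_{ij}$ on the permitted arcs with the following properties. For closed $A$, write*
$$g(A)=\sum_ig_i(\mathbf 1\{i\in A\}),\qquad H(A)=g(A)+\sum_{ij\text{ cut by }A}h_{ij},$$
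*and put*
$$\beta_0=\sum_i\big(x_ig_i(1)+(1-x_i)g_i(0)\big),\qquad \beta_1=\sum_{ij\text{ permitted}}h_{ij}\max\{\delta/2,x_i-x_j\}.$$

*(a) $f(A)=\gamma+\lambda(S(A)-m)+H(A)$ for every closed $A$.*

*(b) $f^*\ge\gamma+\beta_0+\beta_1$.*

*(c) There are closed sets $A^-,A^+$, one containing the other, with $H(A^\pm)=0$ and $S(A^-)\le m\le S(A^+)$.*

*Proof.* Let $\mathcal D=\{z\in[0,1]^V:z_i\ge z_j\text{ for every steep }ij\}$. Minimize
$$\hat f(z)=\sum_i\alpha_iz_i+\sum_{ij}w_{ij}(z_i-z_j)^+$$
over $z\in\mathcal D$ with $S(z)=m$. The point $x$ is feasible. Let $z^*$ be optimal, with value $\gamma$.

Together with the constraints of $\mathcal D$, the objective is a sum of polyhedral convex functions: one of $z_i$ for each vertex, and one of $z_i-z_j$ for each edge. By linear programming duality, they have subgradients at $z^*$ that sum to $\lambda\nabla S$ for some $\lambda$. Subtract from each function the corresponding supporting affine function. Each remainder is nonnegative on its domain and vanishes at $z^*$.

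A vertex remainder has the form $z_ig_i(1)+(1-z_i)g_i(0)$. An edge function is positively homogeneous, so its supporting function is $\phi\,(z_i-z_j)$ for some $\phi$. Its remainder is
$$(w_{ij}-\phi)(z_i-z_j)^++(w_{ji}+\phi)(z_j-z_i)^+.$$
These coefficients define $h$ on the permitted arcs, and the other terms vanish on $\mathcal D$. If both arcs are permitted, then $h_{ij}+h_{ji}=w_{ij}+w_{ji}$. Writing $\hat H$ for the sum of the remainders, we get $\hat f=\gamma+\lambda(S-m)+\hat H$ on $\mathcal D$. This proves (a).

Next,
$$\hat f(x)=\gamma+\hat H(x)\ge\gamma+\beta_0+\sum_{ij\text{ steep}}h_{ij}(x_i-x_j).$$
Every edge makes a nonnegative contribution to $f^*-\hat f(x)$. An edge with no steep arc contributes at least $(\delta/2)(w_{ij}+w_{ji})=(\delta/2)(h_{ij}+h_{ji})$. This proves (b).

Finally, the sets $\{i:z_i^*\ge\tau\}$ are closed and nested. For $\tau$ uniform on $(0,1]$, the mean of $H$ on these sets is $\hat H(z^*)=0$, and the mean of $S$ is $m$. This proves (c). ∎

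Choose $\kappa\in\{\lfloor m\rfloor,\lceil m\rceil\}$ with $\lambda(\kappa-m)\le0$. Our aim is a closed set with
$$S(A)=\kappa,\qquad H(A)\le\beta_0+\beta_1.\tag{5}$$
By Lemma 1, such a set has $f(A)\le f^*$.

### 2.2 Moves Between Closed Sets

Let $A,A'$ be closed sets, one containing the other, and let $Z=A\triangle A'$. A **move** from $A$ toward $A'$ is a set $I\subseteq Z$ such that $A\triangle I$ is closed. Its **gain** is $S(A\triangle I)-S(A)$. Unions of moves are moves, and gains add over disjoint moves.

Each $i\in Z$ lies in a small move $I(i)$. If $A\subseteq A'$, take the vertices from which $i$ can be reached along steep arcs in $G[Z]$. If $A'\subseteq A$, take those that can be reached from $i$. Closedness of $A$ and $A'$ shows that $I(i)$ is a move. Since $x$ drops by at least $\delta/2$ along a steep arc, $I(i)$ lies within distance $2/\delta$ of $i$ in $G[Z]$.

**Lemma 2.** *Suppose $g(A)=0$. Let $I_1,\dots,I_K$ be disjoint moves from $A$ toward $A'$ such that $\kappa$ lies between $S(A)$ and $S(A\triangle I_s)$ for every $s$. Then some closed set $A''$ has $S(A'')=\kappa$ and*
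$$H(A'')\le H(A)+\frac{g(A')+2\beta_1/\delta}{K}.$$

*Proof.* Suppose $A\subseteq A'$. Add the vertices of $I_s$ to $A$ one at a time, in decreasing order of $x$. Every intermediate set is closed, and each step changes $S$ by one. Hence some intermediate set $A_s$ has $S(A_s)=\kappa$.

An arc cut by $A_s$ but not by $A$ has its tail in $I_s$, so this happens for at most one $s$. Also, $\sum_sg(A_s)\le g(A')$. Therefore
$$\sum_s\big(H(A_s)-H(A)\big)\le g(A')+\sum_{ij}h_{ij}\le g(A')+2\beta_1/\delta.$$
Take the best $s$. If $A'\subseteq A$, remove vertices in increasing order of $x$ and use heads in place of tails. ∎

The next lemma is the only use of thinness.

**Lemma 3.** *Every $Z\subseteq V$ with $|Z|\le\Lambda N$ has a partition into parts of size at most $b$ with at most $b$ border vertices. Here a vertex is a border vertex if its ball of radius $10/\delta$ in $G[Z]$ is not contained in its own part.*

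*Proof.* Start with the single part $Z$. By (A2), a part with more than $b$ vertices has a cut with fewer than $|X|/C_0$ edges, where $X$ is the smaller side. Split the part there and charge $1/C_0$ to each vertex of $X$. Repeat until all parts have size at most $b$.

Each charge at least halves the part containing the charged vertex. A vertex is therefore charged at most $1+\log_2(\Lambda/\eta)$ times. The number of edges between parts is at most
$$\Lambda N\big(1+\log_2(\Lambda/\eta)\big)/C_0=b/(2B).$$
Every border vertex lies within distance $10/\delta$ of an end of one of these edges. ∎

### 2.3 The Rounding Theorem

We first splice $A^-$ and $A^+$ to get close to the required sum.

**Lemma 4.** *If $|A^-\triangle A^+|\le\Lambda N$, there is a closed set $A$ with $g(A)=0$, $H(A)\le\beta_1/2$ and $m-2b\le S(A)\le m$.*

*Proof.* Write the two sets as $\underline A\subseteq\overline A$, and let $Z=\overline A\setminus\underline A$. Take the parts $Z_1,\dots,Z_J$ from Lemma 3, and let $P_s=Z_1\cup\dots\cup Z_s$. For $0\le s\le J$ and $\tau\in[-4,0]$, define
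$$\psi_s(i)=x_i-\tfrac\delta2\operatorname{dist}_{G[Z]}(i,P_s),\qquad A(s,\tau)=\underline A\cup\{i\in Z:\psi_s(i)\ge\tau\}.$$
The distance is infinite when there is no path. A steep arc $ij$ inside $Z$ has $\psi_s(i)\ge\psi_s(j)$. Since $\underline A$ and $\overline A$ are closed, so is $A(s,\tau)$. Every vertex has its state from one of these two sets, so $g(A(s,\tau))=0$.

An arc with $h_{ij}>0$ is cut by neither $\underline A$ nor $\overline A$. If $A(s,\tau)$ cuts it, then both ends lie in $Z$ and $\psi_s(j)<\tau\le\psi_s(i)$. The set of such $\tau$ has length at most
$$x_i-x_j+\delta/2\le2\max\{\delta/2,x_i-x_j\}.$$
Averaging over $[-4,0]$ gives a value $\tau_s$ with $H(A(s,\tau_s))\le\beta_1/2$.

The set $A(s,\tau_s)$ contains $\underline A\cup P_s$. Its other vertices lie within distance $10/\delta$ of $P_s$, so they are border vertices. Consecutive sets therefore differ in at most $2b$ vertices. The sequence runs from $\underline A$ to $\overline A$, whose values of $S$ lie on opposite sides of $m$. One of its members has $m-2b\le S\le m$. ∎

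We also need a direction in which the sum can be raised at controlled cost.

**Lemma 5.** *There is a closed set $A^*$ with $S(A^*)\ge m+\delta N/8$ and $g(A^*)\le10\beta_0/\delta$.*

*Proof.* Put $x'=(1-\delta/4)x+(\delta/4)\mathbf 1_{V_+}$. On a steep arc,
$$x_i'-x_j'\ge(1-\delta/4)\delta/2-\delta/4>0.$$
Thus the random set $\{i:x_i'\ge\tau\}$, with $\tau$ uniform on $(0,1]$, is closed. By (A1), $x'_i\le\frac54x_i$ and $1-x'_i\le\frac54(1-x_i)$ for every $i$. Hence $\mathbb Eg\le\frac54\beta_0$.

Moreover, $\mathbb ES=m+\delta N/4$, and always $S\le m+N$. The event $S\ge m+\delta N/8$ therefore has probability at least $\delta/8$. Conditional on it, the mean of $g$ is at most $10\beta_0/\delta$. ∎

**Theorem 1.** *Under (A1) and (A2), there is a random set $A$ such that $S(A)\in\{\lfloor m\rfloor,\lceil m\rceil\}$ always, and*
$$\mathbb P(i\in A)=x_i\ \text{ for every vertex},\qquad \mathbb P(A\text{ cuts }ij)\le\max\{\delta,x_i-x_j\}\ \text{ for every arc}.$$

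*Proof.* If there were no such distribution, a separating hyperplane would give a function $f$ of the form (4) with $f(A)>f^*$ whenever $S(A)\in\{\lfloor m\rfloor,\lceil m\rceil\}$. It therefore suffices to establish (5). Let $Z=A^-\triangle A^+$.

*Case 1: $|Z|>\Lambda N$.* Consider moves from $A^+$ toward $A^-$. Switching a vertex of $A^+\triangle V_+$ raises $S$, and switching any other vertex lowers it. Since $|A^+\triangle V_+|\le N$, at most $BN$ vertices $i\in Z$ have $I(i)$ meeting this set. More than $2KBN$ vertices remain.

Among them, greedily choose at least $2KN$ at mutual distance greater than $4/\delta$ in $G[Z]$. Their moves $I(i)$ are disjoint, and each has gain at most $-1$. As $0\le S(A^+)-\kappa\le N+1\le2N$, we can combine them into $K$ disjoint moves that each take $S$ to $\kappa$ or below. Lemma 2 gives a closed set with $S=\kappa$ and $H\le2\beta_1/(\delta K)\le\beta_1$.

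*Case 2: $|Z|\le\Lambda N$.* Take $A$ from Lemma 4 and $A^*$ from Lemma 5. Then $0\le\kappa-S(A)\le2b+1\le3b$. Because
$$S(A\cup A^*)+S(A\cap A^*)=S(A)+S(A^*),$$
one of the closed sets $A\cup A^*$ and $A\cap A^*$, call it $A'$, satisfies
$$S(A')-S(A)\ge\delta N/16.$$
Since $g(A)=0$, we also have $g(A')\le g(A^*)\le10\beta_0/\delta$.

Let $Z'=A\triangle A'$. Then
$$|Z'|\le(n-S(A))+(n-S(A'))\le2(N+2b)\le\Lambda N,$$
so Lemma 3 applies to $Z'$. For each part, take the union of the moves $I(i)$ from $A$ toward $A'$ over its non-border vertices. This is a move contained in that part. These moves are disjoint, each has gain at most $b$, and together they omit at most $b$ vertices of $Z'$. Their total gain is thus at least $\delta N/16-b$.

Go through the moves of positive gain, completing a group whenever its gain reaches $3b$. Each completed group has gain below $4b$, and the remainder has gain below $3b$. The number of completed groups is at least
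$$\frac{\delta N/16-4b}{4b}=K.$$
Lemma 2 now gives a closed set with $S=\kappa$ and
$$H\le\frac{\beta_1}2+\frac{10\beta_0+2\beta_1}{\delta K}\le\beta_0+\beta_1.\qquad∎$$

## 3. Probability Bounds with Balanced Graphs

Consider the following linear program in the $n+1$ variables $q$ and $y_i$:
$$
\begin{aligned}
\max\quad&q\\
\text{s.t.}\quad&\textstyle\sum_iy_i\ge kq,\\
&\max\{0,q-1+p_i\}\le y_i\le\min\{q,p_i\}&&(i\in V),\\
&p_{ij}-p_j\le y_i-y_j\le p_i-p_{ij}&&(ij\in E^{\ge}),\\
&p_i+p_j-p_{ij}-1\le y_i+y_j-q\le p_{ij}&&(ij\in E^{\le}).
\end{aligned}\tag{6}
$$
Every distribution in $\Theta$ gives a feasible point, namely $q=\mathbb P(S\ge k)$ and $y_i=\mathbb P(\tilde c_i=1,\,S\ge k)$.

Put $\xi_i=y_i$ on $V_+$ and $\xi_i=q-y_i$ on $V_-$. The constraints after the first then read
$$\ell_i:=\max\{0,q-1+\pi_i\}\le\xi_i\le u_i:=\min\{q,\pi_i\},\qquad \xi_i-\xi_j\le a_{ij}.\tag{7}$$

**Lemma 6.** *For balanced information with $a\ge0$, the value of (6) is $R(k)$.*

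*Proof.* Fix $q\in[0,1]$, and let $F(q)$ be the maximum of $\sum_iy_i$ under (7). These constraints imply
$$y_i\le\min\{q,p_i\}\quad(i\in V),\qquad y_i+y_j\le q+r(i,j)\quad(i\in V_+,\ j\in V_-).\tag{8}$$

Conversely, let $y^0$ satisfy (8), and let $\xi^0$ be the corresponding vector. Define
$$\xi_i=\min\Big\{u_i,\ \min_{j\in V_-}\big(\xi_j^0+r(i,j)\big)\Big\}.$$
The arc inequalities in (7) hold for $\pi$ and for constant vectors, and hence for $\ell$ and $u$. By the triangle inequality, they hold for $\xi$. For $j\in V_-$, we have $\xi^0_j+r(i,j)\ge\ell_j+r(i,j)\ge\ell_i$, so $\ell\le\xi\le u$. Finally, (8) gives $\xi\ge\xi^0$ on $V_+$, and taking $j=i$ gives $\xi\le\xi^0$ on $V_-$. Thus $F(q)$ is also the maximum under (8).

The substitution $z_i=\min\{q,p_i\}-y_i$ turns this into the dual of a weighted bipartite matching problem. By Egerváry's theorem,
$$F(q)=\min_{T,Q,M}\Big\{q(|T|+|M|)+\sum_{(i,j)\in M}r(i,j)+\sum_{i\in Q}p_i\Big\}.\tag{9}$$
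Hence $F(q)\ge kq$ exactly when $q\le R(k)$. ∎

**Theorem 2.** *Let $G$ have maximum degree at most $D$, and let the information be balanced with slack $\delta$. Put $C=C_0/\delta=D^{O(1/\delta)}$. If $n-k\ge C$ and $G$ is $(C,n-k)$-thin, then*
$$U(k)=R(k).$$
*In particular, $U(k)$ is the value of the linear program (6).*

*Proof.* Let $(q,y)$ be optimal in (6). The point $q=y_1=\dots=y_n=\delta$ is feasible, so $q\ge\delta$.

Replace each $y_i$ by $\max\{y_i,\delta\}$. This preserves feasibility. Indeed, $\delta\le\min\{q,p_i\}$, and if $y_i$ was raised, then afterwards $y_i-y_j\le0$ and $y_i+y_j-q\le\delta$. The other constraints can only become easier to satisfy.

Set $x=\xi/q$. Then (A1) holds, and $m=S(x)=\sum_iy_i/q\ge k$. If $q<1$, then $m=k$. Otherwise we could increase $q$ by moving slightly toward $(1,p)$, which satisfies (7). If $q=1$, then $y=p$ and $n-m\ge\delta n$. In both cases
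$$\delta(n-k)\le N\le n-k,$$
so (A2) holds.

With probability $q$, draw $A$ from Theorem 1. This gives $S\ge\lfloor m\rfloor\ge k$. With the remaining probability, take
$$A=\{i:(\pi_i-\xi_i)/(1-q)\ge\tau\},$$
with $\tau$ uniform on $(0,1]$. The ratios lie in $[0,1]$ by (7), so the mixture has marginals $\pi$.

For each edge, choose an orientation $ij$ with $\pi_i-\xi_i\le\pi_j-\xi_j$. The second component never cuts this arc. Therefore
$$\mathbb P(A\text{ cuts }ij)\le\max\{q\delta,\xi_i-\xi_j\}\le a_{ij}.$$
The constraint on the opposite arc is equivalent, so the mixture belongs to $\Theta$. Thus $U(k)\ge q=R(k)$, and the reverse inequality was shown in Section 1.1. ∎

**Corollary 1.** *For balanced information with slack $\delta$ and maximum degree at most $D$, we have $U(k)=R(k)$ in each of these cases.*

*(a) $G$ has treewidth $t$ and $n-k\ge C'(t+1)$, where $C'$ depends only on $\delta$ and $D$.*

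*(b) $G$ is planar, excludes a fixed minor, or is a subgraph of $\mathbb Z^d$, and $n-k\ge C''$. Here $C''$ depends only on $\delta$, $D$ and the minor or dimension.*

*Proof.* Suppose that deleting $s<w/3$ vertices splits a graph on $w$ vertices into two mutually nonadjacent sets, each of size at most $2w/3$. The smaller set shows that the expansion is at most $Ds/(w/3-s)$.

For subgraphs of $G$, one can take $s\le t+1$ in (a). One can take $s=O(\sqrt w)$ with an excluded minor (Alon et al. 1990), and $s=O(w^{1-1/d})$ in $\mathbb Z^d$ (Miller et al. 1997). For large enough $C'$ and $C''$, the expansion is below $1/C$ whenever $w\ge(n-k)/C$. ∎

### 3.1 Expanders Are the Obstruction

**Theorem 3.** *Let $C\ge3$, let $n/2\le k<n$, and let $G$ have maximum degree at most $D$. Suppose $G$ is not $(C,n-k)$-thin. Then there are data on $G$, with lower bounds only and with slack $\delta=1/(36C^2D)$, for which*
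$$U(k)\le R(k)-\frac1{4C}.$$

*Proof.* Put $N=n-k$. Let $W$ induce a subgraph of expansion at least $1/C$ on $w\ge2$ vertices, where $N/C\le w\le CN$. Put $s=\min\{N,\lfloor w/2\rfloor\}$, so that $1/C\le s/w\le1/2$.

Choose a set $O\subseteq V\setminus W$ of size $N-s$. This is possible: if $s<N$, then $w-s\le N\le n-N$. Set $p_i=1/2$ on $W$, $p_i=\delta$ on $O$, and $p_i=1-\delta$ elsewhere. Take the lower bounds $p_{ij}=1/2-\delta$ inside $W$ and $p_{ij}=0$ on all other edges.

Here $V_-=\emptyset$, so (9) gives $F(q)=\sum_i\min\{q,p_i\}$. For $q=(1+s/w)/2$, we have $q\le3/4$ and $q(w-s)\le w/2$. Consequently,
$$F(q)\ge w/2+q(n-w-|O|)\ge qk.$$
Hence $R(k)\ge1/2+1/(2C)$.

Now fix a distribution in $\Theta$. Let $S_W$ and $S_O$ be the sums over $W$ and $O$, and put $Y=\min\{S_W,w-S_W\}$. The ends of an edge inside $W$ disagree with probability at most $2\delta$. Expansion therefore gives $\mathbb EY\le CD\delta w$. Since $w\mathbf 1\{S_W>w/2\}\le S_W+Y$,
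$$\mathbb P(S_W\ge w/4)\le\mathbb P(S_W>w/2)+\mathbb P(Y\ge w/4)\le\tfrac12+5CD\delta.$$
Also, $\mathbb P(S_O\ge w/4)\le4C\delta$. Finally, $S\ge k$ implies $S_W+S_O\ge w-s\ge w/2$. Thus
$$U(k)\le\tfrac12+9CD\delta=\tfrac12+\tfrac1{4C}.\qquad∎$$

Theorems 2 and 3 together give a dichotomy. Consider graphs $G_n$ of uniformly bounded degree and thresholds $k_n\ge n/2$ with $n-k_n\to\infty$. The following are equivalent.

1. For every $C$, the graphs are eventually $(C,n-k_n)$-thin.
2. For every $\delta>0$, eventually $U(k_n)=R(k_n)$ for all balanced data with slack $\delta$.
3. For every $\delta>0$, $R(k_n)-U(k_n)\to0$ uniformly over such data.

In this sense, wherever the formula is asymptotically correct, it is exactly correct.

## 4. Generalizations

### 4.1 Exact Bivariate Probabilities on a Tree

**Corollary 2.** *Let $G$ be a tree of maximum degree at most $D$. Prescribe each $p_{ij}$ exactly, and suppose all four entries of every bivariate table are at least $\delta$. If $n-k\ge2C'$, then $U(k)$ is the value of (6) with both pairs of edge inequalities imposed on every edge.*

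*Proof.* This value is an upper bound, for the reason given after (6). For the converse, take an optimal dual solution of the linear program over distributions that defines $U(k)$. Relax each edge equality to an inequality, in the direction indicated by the sign of its multiplier. The same dual solution remains feasible, so the optimal value does not change.

The relaxed information is balanced, because $G$ has no cycles, and it has slack $\delta$. By Corollary 1(a), $U(k)$ equals the value of the corresponding program (6). Imposing the other pair of inequalities on each edge cannot increase that value. ∎

### 4.2 Lower Bound

Replacing each $\tilde c_i$ by $1-\tilde c_i$ preserves balance and slack, and exchanges $a_{ij}$ with $a_{ji}$. Let $R^c$ denote (3) for the complemented data. Under the balance, degree and slack assumptions of Theorem 2,
$$L(k)=1-R^c(n-k+1)$$
whenever $k-1\ge C$ and $G$ is $(C,k-1)$-thin.

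### 4.3 Bounds for Order Statistics

Let $\tilde X_1,\dots,\tilde X_n$ be real random variables, and fix a level $z$. Suppose we know each $\mathbb P(\tilde X_i\le z)$ and have one-sided bounds on $\mathbb P(\tilde X_i\le z,\tilde X_j\le z)$ along the edges. Put $\tilde c_i=\mathbf 1\{\tilde X_i\le z\}$. Then the $k$th smallest variable satisfies $\tilde X_{k:n}\le z$ exactly when $S\ge k$. Every Bernoulli vector arises in this way. Under the hypotheses of Theorem 2, (3) is therefore the tight upper bound on $\mathbb P(\tilde X_{k:n}\le z)$.

## 5. Examples

### 5.1 Identical Probabilities

Let $G$ be bipartite with matching number $\mu\ge1$. Take $p_i=p$ and upper bounds $p_{ij}=\rho$ with positive slack, where $p-1/3\le\rho<p$. This includes $\rho=p^2$, which says that neighbors are not positively correlated.

A nonadjacent pair in $V_+\times V_-$ has $r(i,j)\ge1-2p+3\rho\ge p$, so it is never needed in (9). The remaining expression is linear in the number of matched edges. With $v=\min\{q,p\}$, this gives
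$$F(q)=\min\{nv,\ \mu(q+\rho)+(n-2\mu)v\}.$$
Under the hypotheses of Theorem 2, we obtain
$$U(k)=\min\left\{1,\ \frac{np}k,\ \frac{\mu\rho+(n-2\mu)p}{k-\mu},\ \frac{\mu\rho}{k-n+\mu}\right\},$$
where terms with nonpositive denominators are omitted. The edge information improves the univariate bound exactly when $k>np/(2p-\rho)$.

For example, take a sufficiently large square grid of even side, with $p=0.1$, $\rho=0.01$ and $k=3n/4$. The tight bound is $0.02$, while the univariate bound is $2/15$.

The same closed form holds for exact probabilities on a tree, under the hypotheses of Corollary 2. In an optimal solution of (6), each $y_i$ can be raised to at least $\min\{v,q+\rho-v\}$. After this, the additional inequalities $|y_i-y_j|\le p-\rho$ hold.

### 5.2 The Role of the Assumptions

*Slack and degree.* Take a rooted tree of depth $h$, with $n$ divisible by three, $p_i=1/2$, and lower bounds $p_{ij}=1/2-\delta$. Then $R(2n/3)=3/4$. Each vertex equals one while the root equals zero with probability at most $h\delta$. Hence
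$$U(2n/3)\le\tfrac12+\tfrac32h\delta.$$
The formula therefore fails on arbitrarily long paths when $\delta=0$, and on arbitrarily large trees of depth two when $\delta<1/12$. Complete binary trees show that $C'$ in Corollary 1 must grow exponentially in $1/\delta$.

*Balance.* Take $n/3$ disjoint triangles, with $n$ divisible by six, $p_i=1/2$, and upper bounds $p_{ij}=1/5$. These data are feasible: choose each triangle uniformly among its six nonconstant outcomes. The sum $s$ on a triangle satisfies $(s-2)^+\le\binom s2-s+1$, and the right side has mean at most $1/10$. Markov's inequality gives $U(5n/6)\le1/5$. However, $q=3/10$ and $y_i=1/4$ are feasible in (6).
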